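\documentclass[11pt]{article}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{alemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\supp}{supp}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Life years lost and variable importance under general nuisance classes: The exact limit of the minimax risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

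\begin{document}
\maketitle

\begin{abstract}
Existing estimators of treatment effects on life years lost, and of the associated variable importance, rely on nuisance functions that can be learned. We determine what can be estimated without this requirement. Let the conditional law of the data given covariates belong to an arbitrary class of functions with values in a set that is compact in total variation, and leave the covariate distribution unrestricted. Consider any Lipschitz function of finitely many covariate averages of continuous functionals of that law. We prove that its minimax mean absolute error converges to half the largest difference in the parameter between two observationally equivalent frailty models generated by the class. Uniform consistency is therefore equivalent to identification among these models. Under positivity and bounded Lipschitz hazards, the theorem covers the average effect on life years lost and the best partially linear projection for a covariate with finitely many values. We also treat a binary covariate whose interaction with treatment is constant over $k$ otherwise unrestricted strata. Without censoring, the minimax error has order $\min\{1,n^{-1/2}+k^{3/2}n^{-2}\}$. With unknown censoring, uniform consistency is possible exactly when $k\le n^{1+o(1)}$. The general theorem gives a limit rather than a rate, and its estimator is not computationally efficient.
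\end{abstract}

\section{Introduction}

Register studies with competing events often ask how much time a treatment saves, and for whom it saves more. An example is the study of antidepressants by Kessing et al.\ (2024). Ziersen and Martinussen (2025) reanalyse about 22,000 of its patients, adjusting for age and thirteen binary covariates. They express the first question through the average treatment effect (ATE) on the number of life years lost to one cause (Andersen, 2013). They express the second through the best partially linear projection of the conditional effect (Ziersen and Martinussen, 2024). Their estimators are efficient when three hazards, the propensity score and two further regressions are estimated well enough, and they note that less is known about the rate for one of these regressions. Behind such conditions lies a more basic question. Given a model for the nuisance functions, can the parameter be estimated at all? If not, how large is the unavoidable error?

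Some restriction is necessary, as Ritov and Bickel (1990), Robins and Ritov (1997) and Shah and Peters (2020) show for particular problems. For doubly robust functionals and the partially linear model, sharp rates are known in terms of error budgets for the separate nuisance functions (Balakrishnan et al., 2023; Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026). Those rates describe the hardest model that meets the budgets, and so do not settle the question for a given model. In learning theory, shattering characterizes when a class of regression functions can be learned (Alon et al., 1997). Hu and Peale (2023) show that simultaneous shattering by two classes characterizes when one can be learned up to tests drawn from the other. Their problem concerns one bilinear error, whereas life years lost depend nonlinearly on several hazard curves.

In this paper we answer the question for all models and parameters that satisfy a compactness and continuity condition, with the covariate distribution unrestricted. The part of a model that cannot be learned acts exactly as an unobserved frailty, and the minimax risk converges to half the resulting ambiguity in the parameter. The lower bound uses the classical device of priors that are independent across covariate values. The main content is the converse: \emph{such priors are the only obstruction}, however the model links different covariate values. If there are no such links, the problem is one of estimating functionals of a mixing distribution, as studied by Donoho and Liu (1991) and Polyanskiy and Wu (2019). For a general model we reduce to this case by a covering lemma. Its proof develops a counting argument of Alon et al.\ (2021).

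We then consider finitely many strata. Zeng et al.\ (2024) show that a constant treatment effect can be estimated from uncensored data when the number of strata is $o(n^2)$. We show that the exact threshold for a constant interaction with a binary covariate is $o(n^{4/3})$, and that unknown censoring lowers it to $n^{1+o(1)}$.

Section 2 gives the notation, and Section 3 defines the frailty models. Section 4 contains the main theorem and the estimator. Section 5 applies the theorem to the two target parameters, Section 6 treats many strata, and Section 7 discusses limitations.

\section{Notation and setup}

Scale the time horizon to one. Let $A\in\{0,1\}$ be the treatment and $X$ the covariates. We observe the exit time $\tilde T\le1$ and its type $\tilde\Delta$, which is $1$ or $2$ for the competing events and $0$ otherwise. Given $(A,X)$, censoring is independent of the event time and cause. Write $\lambda_1,\lambda_2,\lambda_c$ for the conditional hazards and $\Lambda_1,\Lambda_2,\Lambda_c$ for their integrals. The life years lost to cause 1 and the conditional effect are
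\[
L(a,x)=\int_0^1(1-t)e^{-(\Lambda_1+\Lambda_2)(t\mid a,x)}\lambda_1(t\mid a,x)\dd t,
\qquad \tau(x)=L(1,x)-L(0,x).
\]
Split $X=(V,Z)$, where $V$ is the covariate whose importance is of interest. The target parameters are
\[
\psi=E\,\tau(X),\qquad \Gamma=E\cov\{V,\tau(X)\mid Z\},\qquad \Omega=\Gamma/E\var(V\mid Z).
\]
They have a causal meaning under consistency, exchangeability and positivity.

All three fit the following general form. We observe $n$ independent copies of $(Z,Y)$. Let $\K$ be a set of laws for $Y$, and let $\norm\cdot$ denote the total variation norm, so that $\norm{p-p'}\le2$. A \emph{model} is a nonempty set $\F$ of measurable maps $f$ from the covariate space to $\K$. Under $P=(Q,f)$, the covariate $Z$ has law $Q$, and $Y$ given $Z=z$ has law $f(z)$. The law $Q$ is arbitrary. The parameter and its minimax risk are
\[
\Theta(P)=g\Big(\int\Phi\{f(z)\}\,Q(\mathrm dz)\Big),\qquad
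R_n=\inf_{\hat\Theta}\sup_{Q,\,f\in\F}E_P|\hat\Theta-\Theta(P)|.
\]

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=A\arabic*]
\item The set $\K$ is compact under $\norm\cdot$.
\item The map $\Phi:\K\to\mathbb R^d$ is continuous, with modulus of continuity $\omega$. The real function $g$ is Lipschitz on the convex hull of $\Phi(\K)$.
\item The covariate space is standard Borel. For Borel sets $B_i\subset\K$, the set of $(z_1,\dots,z_n)$ at which some $f\in\F$ has $f(z_i)\in B_i$ for all $i$ is universally measurable.
\end{enumerate}
\end{assumption}

Condition A3 serves only to make the estimator measurable. It holds if $\F$ is countable, or if the set of all vectors $(z_i,f(z_i))_{i\le n}$ is analytic. Nothing else is assumed about $\F$. In particular, it need not be convex, smooth or a product of classes for separate nuisance functions.

For competing risks, let $V$ take finitely many values and put $Y=(V,A,\tilde T,\tilde\Delta)$. Let $\K_0$ consist of the laws under which each cell $\{V=v,A=a\}$ has probability at least $\eta_0>0$, and the three hazards in each cell are bounded by $K\ge1$ and are $K$-Lipschitz in time. For binary $V$ we take $\eta_0=1/8$. The cell probabilities and hazards range over a compact set by the Arzel\`a--Ascoli theorem, and they determine the law continuously and injectively. Hence $\K_0$ is compact, and
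\[
\Phi(p)=\big(E_p\tau,\ \cov_p(V,\tau),\ \var_pV\big)
\]
is continuous. When $V$ has at least two values, $\var_pV$ is bounded away from zero. Thus A1 and A2 hold for $\psi$, $\Gamma$ and $\Omega$. For $\psi$ we may take $V$ constant and $Z=X$, which puts no restriction on the covariates.

\section{Latent pairs and the identification width}

Suppose that $\F$ can assign the laws in some set freely to a very large number of covariate values. If $Q$ is spread over these values, none is seen twice. A law drawn at random from $\mu$ at each value then behaves as a frailty. The data reveal the mixture $\bar\mu=\int p\,\mu(\mathrm dp)$, while the parameter depends on $\mu\Phi=\int\Phi\dd\mu$. The next definitions make this precise and allow finitely many observed groups $j$.

Finite sets $B_1,\dots,B_J\subset\K$ are \emph{$\eps$-shattered} at an array of covariate values $(z_{jl})_{j\le J,\,l\le m}$ if, for every choice of $p_{jl}\in B_j$, some $f\in\F$ satisfies
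\[
\norm{f(z_{jl})-p_{jl}}\le\eps\qquad\text{for all }j,l.
\]
The entries of the array need not be distinct.

\begin{definition}\label{def}
A \emph{latent pair} consists of weights $\rho_1,\dots,\rho_J>0$ with sum one and Borel probability measures $\mu_j,\mu_j'$ on $\K$ with the following properties.
\begin{enumerate}[label=(L\arabic*)]
\item $\bar\mu_j=\bar\mu_j'$ for every $j$.
\item For all finite sets $B_j\subset\supp\mu_j$ and $B_j'\subset\supp\mu_j'$, all $m$ and all $\eps>0$, there is one array with $m$ columns at which both $(B_j)_j$ and $(B_j')_j$ are $\eps$-shattered.
\end{enumerate}
Its \emph{gap} is $g(\sum_j\rho_j\mu_j\Phi)-g(\sum_j\rho_j\mu_j'\Phi)$. The \emph{identification width} $W$ is the supremum of the gaps of all latent pairs.
\end{definition}

By (L1) the two frailty models are observationally equivalent, and by (L2) the class can imitate both. The definition does not involve the sample size. For finite samples we use an approximate version. Let $W(m,\eps)$ be the supremum of the gap over weights and finitely supported measures such that
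\[
\sum_j\rho_j\norm{\bar\mu_j-\bar\mu_j'}\le\eps
\]
and both lists of supports are $\eps$-shattered at one array with $m$ columns. This quantity is nonincreasing in $m$ and nondecreasing in $\eps$.

\begin{lemma}\label{lem:width}
Under Assumption \ref{ass}, $W=\inf_{m,\eps}W(m,\eps)$, and $W$ is attained by a latent pair with $J\le2d+2$. If $g$ is linear, one may take $J=1$.
\end{lemma}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\section{Estimation and inference}

Our main result identifies the limit of the minimax risk, including the constant.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, $R_n\ge W/2$ for every $n$, and
\[
\lim_{n\to\infty}R_n=W/2 .
\]
In particular, a uniformly consistent estimator of $\Theta$ exists if and only if every latent pair has gap zero.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

The estimator compares observed and expected counts. First round the laws in $\K$ to a finite net, and group the outcomes into finitely many cells. Next construct, from $\F$ and the observed covariates, a library of partitions of the sample. Accept a member of $\F$ if its expected counts are close to the observed counts in the groups of every partition. Finally, report the range of parameter values among accepted members. This resembles minimum distance estimation (Yatracos, 1985) and multiaccuracy (Kim et al., 2019).

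The difficulty lies in choosing the library. It must be small enough for the truth to pass every comparison. It must also be rich enough that any two accepted members form an approximate latent pair. Lemma \ref{lem:box} achieves both, and gives the following bounds.

\begin{theorem}\label{thm:finite}
Let Assumption \ref{ass} hold, and let $m\ge1$ and $0<\eps<1$. There are constants $C$, depending only on $(\K,\Phi,g)$, and $C_\eps$, depending also on $\eps$, such that the following hold for every model $\F$.
\begin{enumerate}[label=(\roman*)]
\item For every $n$,
$R_n\ge W(m,\eps)/2-C\{\omega(\eps)+n\eps+nm^{-1/2}\}$.
\item If $n\ge C_\eps m\log^2(n+1)$, there is an interval $I_n$, computed from the data, of length at most $W(m,\eps)$ and with the following property. For every $f\in\F$, conditionally on any $Z_1,\dots,Z_n$, the distance from $I_n$ to $g(n^{-1}\sum_i\Phi\{f(Z_i)\})$ is at most $\eps$ with probability at least $1-\eps$. The midpoint of $I_n$ has risk at most $W(m,\eps)/2+C\eps$ for $\Theta$.
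\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Section \ref{sec:strata} shows that the nearly linear dependence on $m$ in (ii) cannot be replaced by a smaller power.

\section{Applications}

\subsection{Average treatment effect}

Consider a trial with $P(A=1\mid X)=1/2$, an infinite covariate space and Weibull hazards
\[
\Lambda_j(t\mid a,x)=u_j(a,x)\,t^{\kappa_j},\qquad j\in\{1,2,c\}.
\]
The shapes $\kappa_j>0$ are known. The multipliers $u_j$ are arbitrary measurable functions with values in a fixed interval $[u_-,u_+]$, where $0<u_-<u_+<\infty$. None of them can be learned uniformly, so the usual doubly robust argument is unavailable. Here $\K$ is the continuous injective image of a cube, and Assumption \ref{ass} holds.

\begin{proposition}\label{prop:weibull}
In this model, $\psi$ has a uniformly consistent estimator if and only if
$\kappa_c\notin\mathbb Q\kappa_1+\mathbb Q\kappa_2$.
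\end{proposition}
\begin{proof}See Appendix \ref{app:ex}.\end{proof}

Equal shapes, as in the simulations of Ziersen and Martinussen (2025), fall on the negative side. We do not offer the positive side as a practical method. Its point is that the classes of multipliers are the same for all shapes, and each shatters every finite set. Under censoring, therefore, no criterion based only on the shattering dimensions of these classes can decide estimability. What decides it is an identification problem for dependent competing risks, of the kind studied by Tsiatis (1975) and Heckman and Honor\'e (1989).

\subsection{Best partially linear projection}

The importance test of Ziersen and Martinussen (2025) concerns the hypothesis $\Gamma=0$. Their analysis requires rates for both
\[
e(z)=E(V\mid Z=z)\qquad\text{and}\qquad h(z)=E\{\tau(X)\mid Z=z\}.
\]
To isolate these two functions, let $V$ be binary, let $P(A=1\mid X)=1/2$, and suppose that there is no censoring. Let $\mathcal A$ and $\mathcal B$ be nonempty classes of measurable functions with values in $[1/4,3/4]$ and $[-1/16,1/16]$, respectively. The model consists of all measurable maps into $\K_0$ with this design and with $e\in\mathcal A$, $h\in\mathcal B$.

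Call $(e^-,e^+,h^-,h^+)$ \emph{hidden} if $e^-\le e^+$, $h^-\le h^+$, and for every $m$ and $\eps>0$ there are $m$ points with the following property. At these points, $\mathcal A$ approximates every sequence in $\{e^-,e^+\}^m$ and $\mathcal B$ approximates every sequence in $\{h^-,h^+\}^m$, to within $\eps$ in each coordinate. This is a two-valued form of the mutual shattering of Hu and Peale (2023).

\begin{proposition}\label{prop:vim}
If this model satisfies A3, the minimax risk for $\Gamma$ converges to
\[
\tfrac14\sup\{(e^+-e^-)(h^+-h^-):(e^-,e^+,h^-,h^+)\text{ is hidden}\}.
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:ex}.\end{proof}

For example, let $Z\in\mathbb R^2$ and let $\mathcal A$ contain all functions that are nondecreasing in both coordinates. If $\mathcal B$ has the same monotonicity, both classes are unrestricted on finite antichains, and the limit is $1/64$. Now let the members of $\mathcal B$ be nondecreasing in the first coordinate and nonincreasing in the second. Any two points are comparable in one of the two orders, so no hidden quadruple has both differences positive. The limit is then zero, although each class still shatters arbitrarily large sets.

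\section{Many strata}\label{sec:strata}

With discrete confounders, the number of possible strata can exceed the sample size. Let $Z\in\{1,\dots,k\}$, let $V$ be binary, and put $\theta(p)=\tau_p(1)-\tau_p(0)$, where $\tau_p(v)$ is the effect at $V=v$ under $p$. We assume only the partially linear model: $\theta\{f(z)\}$ does not depend on $z$. Its common value equals $\Omega$.

In the \emph{censored model}, $\K=\K_0$. In the \emph{uncensored model}, $\K$ consists of the laws in $\K_0$ with $\lambda_c=0$. Write $R_{n,k}$ for the minimax risk for $\Omega$. Strata can now be visited repeatedly, so we define a width for $r$ replicates:
\[
W_r=\sup\Big\{t-t':\ \mu\{\theta=t\}=\mu'\{\theta=t'\}=1,\ \int p^{\otimes r}\mu(\mathrm dp)=\int p^{\otimes r}\mu'(\mathrm dp)\Big\}.
\]
Here $\mu$ and $\mu'$ range over probability measures on $\K$.

\begin{theorem}\label{thm:strata}\leavevmode
\begin{enumerate}[label=(\roman*)]
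\item In the uncensored model, $R_{n,k}\asymp\min\{1,\ n^{-1/2}+k^{3/2}n^{-2}\}$, uniformly in $n$ and $k$.
\item In the censored model, $R_{n,k_n}\to0$ if and only if $k_n=o(n^{1+\delta})$ for every $\delta>0$.
\item In either model, fix $r\ge1$. If $n^r/k_n^{r-1}\to\infty$ and $n^{r+1}/k_n^r\to0$, then $R_{n,k_n}\to W_r/2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:strata}.\end{proof}

Without censoring, the information comes from matched quadruples, with one patient from each combination of $A$ and $V$. Triples do not suffice. With unknown censoring, no fixed size of matched set suffices.

Part (ii) also shows that the sample size in Theorem \ref{thm:finite}(ii) cannot be reduced to $C_\eps m^{1-\delta}$. Indeed, if $m=k+1$, every row of an array repeats a point, so every shattered support has diameter at most $2\eps$. Hence $W(k+1,\eps)\to0$ as $\eps\to0$, uniformly in $k$. The reduced sample size would then give consistency with $k_n=\lfloor n^{1+\delta}\rfloor$, contrary to (ii).

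\section{Discussion}

We have shown that, under Assumption \ref{ass}, uniform estimation is possible exactly when the parameter is identified in the frailty models generated by the class. When it is not, the identification width gives the exact limiting error. Measured covariates whose effects cannot be learned thus cost as much as the corresponding unmeasured ones.

The result has limits. Theorem \ref{thm:main} gives no general rate and no root-$n$ inference, so it does not replace the efficiency theory of Ziersen and Martinussen (2025). The constant $C_\eps$ is very large, and the estimator searches over the restriction of the whole class to the sample. Compactness requires some regularity of the hazards in time, and our treatment of $\Gamma$ and $\Omega$ takes $V$ to have finitely many values. Finally, the lower bound uses the freedom to choose $Q$. If the covariate distribution is restricted, $W/2$ remains an upper bound on the limiting risk but need not be attained.

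\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 44, 615--631.

Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021). A theory of PAC learnability of partial concept classes. \emph{Proc.\ FOCS}.

Andersen, P. K. (2013). Decomposition of number of life years lost according to causes of death. \emph{Stat.\ Med.}, 32, 5278--5285.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Donoho, D. L., and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann.\ Statist.}, 19, 633--667.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

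Heckman, J. J., and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \emph{Biometrika}, 76, 325--330.

Hu, H., and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Hu, L., and Peale, C. (2023). Comparative learning: A sample complexity theory for two hypothesis classes. \emph{Proc.\ ITCS}. arXiv:2211.09101.

Kessing, L. V., Ziersen, S. C., Andersen, F. M., Gerds, T., and Budtz-J\o rgensen, E. (2024). Comparative responses to 17 different antidepressants in major depressive disorder. \emph{Acta Psychiatr.\ Scand.}

Kim, M. P., Ghorbani, A., and Zou, J. (2019). Multiaccuracy: Black-box post-processing for fairness in classification. \emph{Proc.\ AIES}.

Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.

Ritov, Y., and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann.\ Statist.}, 18, 925--938.

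Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat.\ Med.}, 16, 285--319.

Shah, R. D., and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann.\ Statist.}, 48, 1514--1538.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA}, 72, 20--22.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann.\ Statist.}, 13, 768--774.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Ziersen, S. C., and Martinussen, T. (2024). Variable importance measures for heterogeneous treatment effects with survival outcome. arXiv:2412.11790.

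Ziersen, S. C., and Martinussen, T. (2025). Causal effect on the number of life years lost due to a specific event: Average treatment effect and variable importance. arXiv:2502.00120.
\par\endgroup

\appendix
\section{Proof of the general results}\label{app:main}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:width}}]
Take a latent pair, and move each measure to a finite $\delta$-net of its support, with $\delta\le\eps/2$. The result is admissible for $W(m,\eps)$, and the gap changes by $O(\omega(\delta))$. Letting $\delta\to0$ gives $W(m,\eps)\ge W$.

Conversely, choose pairs admissible for $W(m,1/m)$ whose gaps converge to $W^*=\inf W(m,\eps)$. Apply Carath\'eodory's theorem to the vectors
\[
(\mu_j\Phi,\ \mu_j'\Phi,\ \norm{\bar\mu_j-\bar\mu_j'})\in\mathbb R^{2d+1}.
\]
It lets us retain at most $2d+2$ groups without changing their weighted average. Deleting groups preserves shattering. Along a subsequence, $J$ is constant, the weights converge, and the measures converge weakly. Delete the groups whose limiting weight is zero.

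The distance $\norm{\bar\mu-\bar\nu}$ is at most the Wasserstein distance between $\mu$ and $\nu$, which metrizes weak convergence on the compact space $\K$. Thus the limit satisfies (L1). Every point in the support of a weak limit is a limit of points in the approximating supports, so the limit also satisfies (L2). Its gap is $W^*$, and hence $W\ge W^*$.

If $g$ is linear, the gap is the weighted average of the gaps of the single groups, and each group is itself a latent pair.
\end{proof}

For the covering lemma, let $\Sigma$ be a finite alphabet, let $\D\subset\Sigma^n$ be nonempty, and fix $m\ge1$. Call a list $(E_1,\dots,E_J)$ of distinct nonempty subsets of $\Sigma$ \emph{good} if there are indices $(i_{jl})_{j\le J,\,l\le m}$, not necessarily distinct, with the following property. For every choice of $\sigma_{jl}\in E_j$, some $w\in\D$ has $w_{i_{jl}}=\sigma_{jl}$ for all $j,l$. Other lists are \emph{bad}.

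\begin{alemma}\label{lem:box}
The set $\D$ is covered by at most $\exp\{Cm\log^2(n+1)\}$ boxes $H_1\times\dots\times H_n$, in each of which the distinct sets among the $H_i$ form a good list. The constant $C$ depends only on $|\Sigma|$.
\end{alemma}

\begin{proof}
\emph{Potentials.} Extend each bad list periodically by $E_{j+J}=E_j$. For this list, say that $\D'\subset\D$ shatters the tuple $(i_1,\dots,i_\ell)$ if every word in $E_1\times\dots\times E_\ell$ equals $(w_{i_1},\dots,w_{i_\ell})$ for some $w\in\D'$. The empty tuple is shattered exactly when $\D'$ is nonempty. Let $s(\D')$ be the number of shattered tuples. Since the list is bad, they all have $\ell<mJ$. Therefore $s(\D')\le(n+1)^{mJ}$.

Put $\beta=(4^{|\Sigma|+1}|\Sigma|)^{-1}$ and $\D'(i,\sigma)=\{w\in\D':w_i=\sigma\}$. Call $\sigma$ \emph{light} at $i$ for $\D'$ if
\[
s\{\D'(i,\sigma)\}\le(1-\beta)s(\D')
\]
for at least one bad list.

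\emph{Construction.} Given $w\in\D$, start with $\D'=\D$. As long as $w_i$ is light at some $i$, replace $\D'$ by $\D'(i,w_i)$ for the first such $i$. The word $w$ remains in $\D'$, so every potential stays at least one. At each step no potential increases, and one is multiplied by at most $1-\beta$. The number of bad lists is bounded in terms of $|\Sigma|$, and $J\le2^{|\Sigma|}$. Thus the process stops within $C'm\log(n+1)$ steps.

Let $H_i$ be the set of letters that are not light at $i$ for the final $\D'$. Then $w\in\prod_iH_i$. The box is determined by the sequence of pairs $(i,w_i)$ used in the process. Hence there are at most $(n|\Sigma|+1)^{C'm\log(n+1)}$ boxes.

\emph{Goodness.} Let $(E_1,\dots,E_J)$ list the distinct sets $H_i$, and choose $k_j$ with $H_{k_j}=E_j$. If every $E_j$ is a singleton, the indices $i_{jl}=k_j$ and the word $w$ show that the list is good. Suppose instead that some $E_j$ has at least two letters and that the list is bad. Let $\mathcal S$ be its set of tuples shattered by the final $\D'$, and put $s=|\mathcal S|\ge1$.

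For a tuple $S$ of length $\ell$, let $\phi(S)$ be obtained by appending $k_j$, where $j\equiv\ell+1\pmod J$. The map $\phi$ is injective. If $S$ is shattered by $\D'(k_j,\sigma)$ for every $\sigma\in E_j$, then $\phi(S)\in\mathcal S$. None of these letters is light, so each restricted class fails to shatter at most $\beta s$ members of $\mathcal S$. There are at most $J|\Sigma|$ such classes. Consequently, the set
\[
\mathcal S_0=\{S\in\mathcal S:\phi(S)\notin\mathcal S\}
\]
has at most $J|\Sigma|\beta s$ elements.

On the other hand, $\phi^{2J}(S)$ never belongs to $\mathcal S$. It contains the same index at two positions whose common set $E_j$ has two letters, and no word can take both letters at that index. Hence every $S\in\mathcal S$ has $\phi^t(S)\in\mathcal S_0$ for some $0\le t<2J$. Injectivity gives
\[
s\le2J|\mathcal S_0|\le2J^2|\Sigma|\beta s\le s/2,
\]
a contradiction.
\end{proof}

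\begin{proof}[\textbf{Proof of Theorem \ref{thm:finite}}]
\emph{Part (i).} Take a pair admissible for $W(m,\eps)$, with array $(z_{jl})$. Write $\vartheta=g(\sum_j\rho_j\mu_j\Phi)$, and define $\vartheta'$ similarly. Let $Q$ be the law of $z_{jl}$ when position $(j,l)$ is drawn with probability $\rho_j/m$. For the first prior, draw $p_{jl}\sim\mu_j$ independently and choose $f\in\F$ within $\eps$ of this pattern. For the second prior use $\mu_j'$. The mean distance from $\Theta$ to $\vartheta$ under the first prior, and to $\vartheta'$ under the second, is at most $C\{\omega(\eps)+m^{-1/2}\}$.

Reveal the sampled positions to the statistician, which cannot increase the risk. Replacing $f(z_{jl})$ by $p_{jl}$ changes the law of the sample by at most $n\eps$ in norm. The positions are distinct with probability at least $1-n^2/m$. Given distinct positions, the outcomes after this replacement are independent, with laws $\bar\mu_j$ or $\bar\mu_j'$. The two marginal laws $M,M'$ of the data therefore satisfy
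\[
\norm{M-M'}\le3n\eps+2n^2/m.
\]
Every estimator obeys
\[
E_M|\hat\Theta-\vartheta|+E_{M'}|\hat\Theta-\vartheta'|\ge|\vartheta-\vartheta'|\,(1-\norm{M-M'}/2).
\]
This proves (i) when $n^2\le m$. When $n^2>m$, the assertion is trivial for large $C$.

\emph{Part (ii): the interval.} Choose $0<\eta\le\eps/8$ with $\omega(\eta)\operatorname{Lip}(g)\le\eps$. Let $\mathcal N\subset\K$ be a finite $\eta$-net, and let $p\mapsto[p]\in\mathcal N$ be a Borel map with $\norm{p-[p]}\le\eta$. Approximate the densities of the laws in $\mathcal N$, with respect to their sum, by simple functions to within $\eta$ in $L_1$. This gives a finite partition $\mathcal U$ of the outcome space such that every combination $\nu=\sum_{p\in\mathcal N}t_pp$ satisfies
\begin{equation}\label{eq:cells}
\norm\nu\le\sum_{U\in\mathcal U}|\nu(U)|+2\eta\sum_p|t_p|.
\end{equation}

Condition on $Z_1,\dots,Z_n$, and let
\[
\mathcal T=\{([f(Z_1)],\dots,[f(Z_n)]):f\in\F\}\subset\mathcal N^n.
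\]
Apply Lemma \ref{lem:box} with $\Sigma=\mathcal N^2$ to the set of \emph{pairs} $\D=\mathcal T\times\mathcal T$. Each box partitions $\{1,\dots,n\}$ into the sets $G_j=\{i:H_i=E_j\}$. Accept $\mathbf p=(p_i)\in\mathcal T$ if, for every box,
\begin{equation}\label{eq:test}
\sum_j\sum_{U\in\mathcal U}\Big|\sum_{i\in G_j}\{\mathbf 1(Y_i\in U)-p_i(U)\}\Big|\le2\eta n.
\end{equation}
Let $I_n$ be the convex hull of the values $g\{n^{-1}\sum_i\Phi(p_i)\}$ over accepted vectors. If none is accepted, let $I_n$ be a fixed point in the range of $g$. The procedure depends on the covariates only through the finite set $\mathcal T$, so it is measurable by A3.

\emph{Coverage.} Let $f$ be the truth and $p_i=[f(Z_i)]$. Replacing $p_i$ by $f(Z_i)$ changes the left side of \eqref{eq:test} by at most $\eta n$. After this replacement, the left side is a maximum of at most $2^{J|\mathcal U|}$ sums, one for each choice of signs. Each sum has $n$ independent centred terms whose ranges have length at most two. By Hoeffding's inequality, $\mathbf p$ is rejected with probability at most
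\[
\exp\{C'm\log^2(n+1)-n\eta^2/2\},
\]
where $C'$ depends only on $\mathcal N$ and $\mathcal U$. This is at most $\eps$ if $C_\eps$ is large enough. The value attached to $\mathbf p$ is within $\eps$ of $g(n^{-1}\sum_i\Phi\{f(Z_i)\})$.

\emph{Length.} Let $\mathbf p$ and $\mathbf p'$ both be accepted, and take a box containing $(\mathbf p,\mathbf p')$. Put $\rho_j=|G_j|/n$. Let $\mu_j$ and $\mu_j'$ be the empirical distributions of $p_i$ and $p_i'$ over $i\in G_j$. By \eqref{eq:cells} and \eqref{eq:test},
\[
\sum_j\rho_j\norm{\bar\mu_j-\bar\mu_j'}\le4\eta+4\eta\le\eps.
\]
The supports of $\mu_j$ and $\mu_j'$ lie in the two projections of $E_j$. Since the list $(E_j)$ is good, both lists of supports are $\eta$-shattered at one array $(Z_{i_{jl}})$. The pair is thus admissible for $W(m,\eps)$. Its gap is exactly the difference between the values attached to $\mathbf p$ and $\mathbf p'$, which proves the bound on the length.

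Finally, $g(n^{-1}\sum_i\Phi\{f(Z_i)\})$ is within $Cn^{-1/2}$ of $\Theta$ in mean, and $g$ is bounded. Enlarging $C_\eps$ gives the bound for the midpoint.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
For fixed $n$, let $m\to\infty$ and $\eps\to0$ in Theorem \ref{thm:finite}(i). Lemma \ref{lem:width} gives $R_n\ge W/2$. Part (ii) gives $\limsup_nR_n\le W(m,\eps)/2+C\eps$ for every $m$ and $\eps$, and the same limit completes the proof.
\end{proof}

\section{Proofs for the applications}\label{app:ex}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:weibull}}]
By Lemma \ref{lem:width}, it suffices to consider $J=1$. Condition (L2) holds for all measures because the multipliers are unrestricted. For one treatment arm, let $\sigma$ be the difference between the two distributions of $u=(u_1,u_2,u_c)$, and put
\[
G(s)=\int e^{-u\cdot s}\sigma(\mathrm du),\qquad b(t)=(t^{\kappa_1},t^{\kappa_2},t^{\kappa_c}),\qquad b_0(t)=(t^{\kappa_1},t^{\kappa_2},0).
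\]
The function $G$ is entire. The two mixtures have the same observed subdensities in this arm exactly when $\nabla G\{b(t)\}=0$ for $0<t<1$. Their difference in life years lost is
\begin{equation}\label{eq:lap}
-\int_0^1(1-t)\kappa_1t^{\kappa_1-1}\,\partial_1G\{b_0(t)\}\dd t.
\end{equation}

Suppose that $\kappa_c\notin\mathbb Q\kappa_1+\mathbb Q\kappa_2$ and that (L1) holds. Expand $\partial_1G(s)=\sum_\alpha c_\alpha s^\alpha$. Then $\sum_\alpha c_\alpha t^{\alpha\cdot\kappa}=0$ on $(0,1)$, and $\sum_\alpha|c_\alpha|<\infty$. Only finitely many $\alpha$ have $\alpha\cdot\kappa$ below any given bound. The coefficients belonging to each exponent must therefore sum to zero, since otherwise the lowest nonzero term would dominate as $t\to0$. A term with $\alpha_c=0$ never shares its exponent with a term with $\alpha_c>0$. Hence $\partial_1G\{b_0(t)\}=0$, and \eqref{eq:lap} vanishes in both arms. Thus $W=0$.

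Otherwise there are an integer $N\ge1$ and vectors $\beta,\beta'$ of nonnegative integers, with $\beta_c=\beta_c'=0$, such that $N\kappa_c+\beta\cdot\kappa=\beta'\cdot\kappa$. The polynomial $\Pi(s)=s_c^Ns^\beta-s^{\beta'}$ vanishes on the curve $b$ and at zero. Let $\varphi$ be smooth with compact support in $(u_-,u_+)^3$, and let $\sigma$ have density $\Pi(\partial)^2\varphi$. Integration by parts gives
\[
G(s)=\Pi(s)^2\int e^{-u\cdot s}\varphi(u)\dd u.
\]
Thus $\sigma$ has total mass zero and $\nabla G\{b(t)\}=0$. Expression \eqref{eq:lap} equals $\int\varphi(u)\xi(u)\dd u$, where
\[
\xi(u)=\int_0^1(1-t)\kappa_1t^{\kappa_1-1}\,(u_1-2\beta_1't^{-\kappa_1})\,t^{2\beta'\cdot\kappa}e^{-u\cdot b_0(t)}\dd t.
\]
The function $\xi$ is entire. If $\beta_1'>0$, then $\xi(0)<0$. If $\beta_1'=0$, then $\xi(u)>0$ for $u_1>0$. In either case $\xi$ does not vanish identically on any open set, so $\varphi$ can be chosen to make \eqref{eq:lap} nonzero. Use the normalized positive and negative parts of $\sigma$ in the treated arm, and a fixed $u$ in the control arm. This is a latent pair with nonzero gap, so $W>0$. Theorem \ref{thm:main} gives both conclusions.
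\end{proof}

The remaining proofs use the following family of laws within a cell of $(A,V)$. There are no events of cause 2. Cause 1 and censoring have constant subdensities $\alpha\ge0$ and $\gamma\ge0$ on $[0,1)$, with $\delta=\alpha+\gamma\le1/2$. The law is affine in $(\alpha,\gamma)$. Its hazards $\alpha/(1-\delta t)$ and $\gamma/(1-\delta t)$ satisfy the conditions of $\K_0$. For $\delta>0$, its life years lost are
\begin{equation}\label{eq:L}
L=1-\int_0^1(1-\delta t)^{\alpha/\delta}\dd t
=1-\frac{1-(1-\delta)^{1+\alpha/\delta}}{\delta+\alpha}.
\end{equation}
In particular, $L=\alpha/2$ when $\gamma=0$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:vim}}]
Let $\zeta^*$ denote the asserted limit, and let $\K$ be the closed subset of $\K_0$ with the stated design. Put
\[
U=2(2A-1)(1-\tilde T)\mathbf 1(\tilde\Delta=1).
\]
Then $E_p(U\mid V)=\tau_p(V)$. Writing $e_p=E_pV$ and $h_p=E_pU$, we have $\Phi(p)=E_p(VU)-e_ph_p$, and hence
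\[
\mu\Phi=\Phi(\bar\mu)-\cov_\mu(e_p,h_p).
\]
Here $\Phi(\bar\mu)$ is defined by the same formula. For either measure in a latent pair, (L2) shows that the extreme values of $e_p$ and $h_p$ on its support form a hidden quadruple. The absolute covariance is at most a quarter of the product of the two ranges, and so at most $\zeta^*$. By (L1), $W\le2\zeta^*$.

For the converse, let $p(e,h,\zeta)$ have $P(V=1)=e$ and uncensored laws from \eqref{eq:L}, with
\[
L(0,v)=\frac18,\qquad L(1,v)=\frac18+h+\zeta\,\frac{v-e}{e(1-e)}.
\]
These values lie in $[0,1/4]$ if $e\in[1/4,3/4]$, $|h|\le1/16$ and $|\zeta|\le1/64$. The law has $e_p=e$, $h_p=h$ and $\Phi=\zeta$. It is affine in $(e,h,eh+\zeta)$.

Given a hidden quadruple, put $\zeta=(e^+-e^-)(h^+-h^-)/4\le1/64$. Let $\mu$ be uniform on $p(e^+,h^-,\zeta)$ and $p(e^-,h^+,\zeta)$. Let $\mu'$ be uniform on $p(e^+,h^+,-\zeta)$ and $p(e^-,h^-,-\zeta)$. The vector $(e,h,eh+\Phi)$ has the same mean under both, so (L1) holds. The maps $z\mapsto p(e(z),h(z),\pm\zeta)$, with $e\in\mathcal A$ and $h\in\mathcal B$, belong to the model and give (L2). The gap is $2\zeta$. Hence $W=2\zeta^*$, and Theorem \ref{thm:main} applies.
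\end{proof}

\section{Proof of the results for many strata}\label{app:strata}

Put $t_r=\min\{n,n^r/k^{r-1}\}$. Constants in this appendix may depend on $r$. Within each stratum, group the observations in order into disjoint sets of size $r$. Let $M_r$ be the total number of these sets.

\begin{alemma}\label{lem:count}
For every $Q$, $P(M_r<ct_r)\le C/t_r$.
\end{alemma}
\begin{proof}
An independent Poisson variable with mean $n/2$ exceeds $n$ with probability at most $2/n$. It therefore suffices to treat independent Poisson counts $N_z$ with means $\nu_z$ summing to $n/2$.

The variable $\lfloor N_z/r\rfloor$ has mean at least $c\min(\nu_z,\nu_z^r)$ and variance at most $C\min(\nu_z,\nu_z^r)$. For $\nu_z\le1$, these bounds follow from $P(N_z=r)\ge c\nu_z^r$ and $E\{N_z^2\mathbf 1(N_z\ge r)\}\le C\nu_z^r$. For $\nu_z>1$, the mean is of order $\nu_z$, and the variance is at most $\nu_z$ because $\lfloor\cdot/r\rfloor$ is 1-Lipschitz on the integers.

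Either the means above one or the remaining means sum to at least $n/4$. Using Jensen's inequality in the second case gives
\[
\sum_z\min(\nu_z,\nu_z^r)\ge\min\{n/4,\ k(n/4k)^r\}\ge ct_r.
\]
Chebyshev's inequality completes the proof.
\end{proof}

\begin{alemma}\label{lem:low}
The bound $R_{n,k}\ge c\min(1,t_{r+1}^{-1/2})$ holds for $r=3$ in the uncensored model and for every $r\ge1$ in the censored model.
\end{alemma}
\begin{proof}
Index the four cells by $s\in\{00,01,10,11\}$. Give cell $s$ probability $q_s>1/8$ and a law from \eqref{eq:L} with $\alpha_s>0$ and $\alpha_s+\gamma_s<1/2$. In the uncensored model all $\gamma_s$ are zero. In the censored model $\gamma_{11}>0$ is free and the other $\gamma_s$ are zero. The law $p$ is linear in the vector $x$ with coordinates $q_s$, $y_s=q_s\alpha_s$ and, in the censored model, $q_{11}\gamma_{11}$. Thus $p^{\otimes r}$ is linear in the vector $\mathbf m(x)$ of all monomials of degree $r$ in $x$.

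The null set $\{\theta=0\}$ is the graph
\[
\alpha_{00}=\alpha_{01}+\alpha_{10}-2L_{11}
\]
over a nonempty open set of the other parameters. We claim that no nonzero homogeneous polynomial $\Pi(x)$ of degree $r$ vanishes on it.

\emph{Uncensored model.} By homogeneity, $\Pi$ would vanish on the cone over the null set. This cone is an open part of the zero set of
\[
\Pi_0=y_{00}q_{01}q_{10}q_{11}-y_{01}q_{00}q_{10}q_{11}-y_{10}q_{00}q_{01}q_{11}+y_{11}q_{00}q_{01}q_{10}.
\]
Divide $\Pi$ by $\Pi_0$ as polynomials in $y_{00}$ over the rational functions of the other coordinates. The remainder vanishes on an open set and is therefore zero. The two coefficients of $\Pi_0$ as a polynomial in $y_{00}$ are coprime. By Gauss's lemma, $\Pi_0$ divides $\Pi$ as a polynomial. This is impossible, since their degrees are four and three.

\emph{Censored model.} Written in $(q,\alpha,\gamma_{11})$, the polynomial $\Pi$ is nonzero and homogeneous in $q$. It is therefore nonzero on $\sum_sq_s=1$. Fix generic admissible values of $q$, $\alpha_{01}$, $\alpha_{10}$ and $\delta=\alpha_{11}+\gamma_{11}$, so that it remains a nonzero polynomial in $(\alpha_{11},\alpha_{00})$. Its vanishing on the graph makes $L_{11}$ an algebraic function of $\alpha_{11}$ on an interval. By \eqref{eq:L}, the same is then true of $\exp\{\alpha_{11}\delta^{-1}\log(1-\delta)\}$, which is false. This proves the claim.

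\emph{Matching moments.} By the claim, there are null points $x_1,\dots,x_B$ whose vectors $\mathbf m(x_i)$ form a basis. Let $x_i(v)$ be obtained by adding $2v$ to $\alpha_{00}$, so that $\theta=v$. For small $v$ the vectors $\mathbf m\{x_i(v)\}$ still form a basis, and
\[
\frac1B\sum_i\mathbf m(x_i)=\sum_iw_i(v)\,\mathbf m\{x_i(v)\},\qquad w_i(v)=\frac1B+O(v).
\]
The weights are positive. They sum to one because $(\sum_sq_s)^r=1$ is a linear function of $\mathbf m$. We obtain priors on $\{\theta=0\}$ and $\{\theta=v\}$ that give the same law to any $N\le r$ observations from one stratum.

The likelihood ratio between $x_i(v)$ and $x_i$ is uniformly $1+O(v)$. Revealing $i$ therefore shows that the squared Hellinger distance for $N\ge1$ observations from one stratum is at most $CNv^2$. Now let $Q$ be uniform and draw the laws independently across strata. With $N_z$ the stratum counts, the squared Hellinger distance between the two laws of the sample is at most
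\[
Cv^2E\sum_zN_z\mathbf 1(N_z>r)\le Cv^2n\min\{1,(n/k)^r\}=Cv^2t_{r+1}.
\]
Take $v=c\min(1,t_{r+1}^{-1/2})$ with $c$ small, and use the two-point inequality from the proof of Theorem \ref{thm:finite}(i).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:strata}}]
\emph{Part (i).} Lemma \ref{lem:low} gives the lower bound, since $t_4^{-1/2}\asymp n^{-1/2}+k^{3/2}n^{-2}$. For the upper bound, call a set of four observations from one stratum complete if it contains one from each cell. Given the strata, the $M_4$ sets are complete independently, each with probability at least $24\eta_0^4$. In a complete set, take the interaction contrast of the four values $(1-\tilde T)\mathbf 1(\tilde\Delta=1)$. Given all strata and cells, these contrasts are independent and bounded, with mean $\Omega$. Average them, and report zero if there are none. The risk is at most $CE(1+M_4)^{-1/2}$, which is at most $C\min(1,t_4^{-1/2})$ by Lemma \ref{lem:count}.

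\emph{Part (iii).} Take $\mu,\mu'$ as in the definition of $W_r$. Let $Q$ be uniform and draw the laws independently across strata. The two laws of the sample agree unless some stratum has more than $r$ observations. That event has probability at most $n^{r+1}/k_n^r\to0$. Hence $\liminf R_{n,k_n}\ge W_r/2$.

For the upper bound, treat each of the $M_r$ sets as one observation. Consider the fixed model on the covariate space $\mathbb N$ that consists of the maps $z\mapsto f(z)^{\otimes r}$ with $\theta\{f(z)\}$ constant. Take $\Phi(p^{\otimes r})=\theta(p)$ and let $g$ be the identity. Assumption \ref{ass} holds. By (L2) with two columns, $\theta$ is constant on the support of each measure in a latent pair. Lemma \ref{lem:width} then shows that the width of this model is at most $W_r$. If $n^r/k_n^{r-1}\to\infty$, Lemma \ref{lem:count} gives $M_r\to\infty$ in probability, uniformly in $Q$. Applying Theorem \ref{thm:finite}(ii) conditionally on the strata yields
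\begin{equation}\label{eq:up}
\limsup_nR_{n,k_n}\le W_r/2.
\end{equation}

\emph{Part (ii).} If $R_{n,k_n}\to0$, Lemma \ref{lem:low} gives $n^{r+1}/k_n^r\to\infty$ for every $r$. This is the stated condition on $k_n$. Conversely, that condition gives \eqref{eq:up} for every $r$, so it remains to show that $W_r\to0$.

The sequence $W_r$ is nonincreasing. If its limit were positive, compactness would give measures $\mu,\mu'$ on two different level sets of $\theta$ with $\int p^{\otimes r}\dd\mu=\int p^{\otimes r}\dd\mu'$ for every $r$. Polynomials in the continuous functions $p\mapsto p(U)$, with $U$ measurable, are dense among the continuous functions on $\K$ by the Stone--Weierstrass theorem. Hence $\mu=\mu'$, a contradiction.
\end{proof}

\end{document}
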